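\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\SOLVE}{\mathrm{SOLVE}}

\begin{document}
\title{The Hardest Independent Distribution on a Balanced AND-OR Tree: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suzuki (2017) proved the following for uniform binary AND-OR trees, with non-depth-first algorithms allowed. If an independent distribution maximizes the cost of the best algorithm, either (1) among independent distributions whose root has value 0 with a prescribed probability $r$, $0<r<1$, or (2) among all independent distributions, then its leaves are identically distributed, and a depth-first directional algorithm is optimal against it. His proof rests on a theorem of Tarsi and a theorem of Suzuki and Niida. We give a self-contained proof that uses neither. It consists of two short inductions: a simulation bounds the cost from below, and an affine function of the root probability bounds it from above. The argument also shows that the maximizer is unique. It applies to balanced multi-branching trees as well, with no hypothesis on the root probability in (2).

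\medskip
MSC[2010] 68T20; 68W40
\end{abstract}

\section{Introduction}

An AND-OR tree has alternating layers of AND gates and OR gates, starting with AND at the root, and a hidden bit at each leaf. An OR-AND tree starts with OR. Every gate has at least two children. An \emph{algorithm} is a deterministic decision tree that finds the value of the root on every assignment and probes no leaf twice. Against a distribution $d$ on the assignments, $\cost(A,d)$ is the expected number of probes made by $A$. We call $d$ an \emph{independent distribution} (ID) if the leaves are independent, and an \emph{IID} if they are also identically distributed.

\begin{defi}
An algorithm is \emph{pruning} if it never probes below a node whose value it already knows. It is \emph{depth-first} if, having probed below a node, it stays below that node until the value of the node is known. It is \emph{directional} if its probes always respect one fixed ordering of the leaves.
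\end{defi}

\begin{defi}
A tree is \emph{balanced} if its leaves lie at a common depth and the number of children of a gate depends only on its depth. It is \emph{uniform binary} if, moreover, this number is always 2.
\end{defi}

In 1983, Tarsi \cite{Ta83} proved that on a balanced tree, a depth-first directional algorithm is optimal against any IID with non-constant leaves. His proof is an exchange argument. It compares an optimal algorithm with two rearrangements of it, and removes the non-depth-first moves level by level (see the account in \cite{SSU18}). Greiner et al.\ \cite{GHJM06} generalized the result by showing, again by rearrangement, that identical sibling leaves may be probed consecutively.

In 2007, Liu and Tanaka \cite{LT07} stated that the hardest ID on a uniform binary tree is an IID. Suzuki and Niida \cite{SN15} proved this for depth-first algorithms, also under a constraint on the root probability. Their proof goes through two monotonicity lemmas, a constrained extremum problem, a separate treatment of subtrees of constant value, and a case distinction on the parity of the height. Peng et al.\ \cite{PPNTY17} treated balanced multi-branching trees, assuming that the root probability is neither 0 nor 1. Finally, Suzuki \cite{Su17} combined these results with Tarsi's theorem to admit non-depth-first algorithms. His deduction is brief, but a complete proof along this route contains both \cite{Ta83} and \cite{SN15}.

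We prove Suzuki's main theorem directly from the definitions. Tarsi's exchange argument is replaced by a simulation that deletes the bottom level of the tree. The analysis of Suzuki and Niida is replaced by the inequality $(s-a)^2+a(b-a)\ge 0$ for $0\le a\le b$, together with the signs of one derivative at 0 and at 1.

Both ingredients have precedents. Shrinking a tree from the bottom to obtain a lower bound is the method of Saks and Wigderson \cite{SW86}. Simulations that postpone reading a bit until it affects an answer are familiar from composition theorems; see Gavinsky et al.\ \cite{GLSS19} and, for a block-by-block count like ours, Ben Daniel \cite[Lemma 3.3]{BD26}. Our observation is that, with suitable weights, such a simulation loses nothing against an IID. For the upper bound, we first evaluate the child that is more likely to decide its parent, as Sanyal \cite{Sa24} does for an asymptotic estimate. Our affine bound is a tangent-line form of the concavity found in \cite{SN15}.

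Section 2 fixes notation and recalls the earlier theorems. Section 3 looks at the smallest trees. Section 4 proves the main theorem (Theorem~\ref{theo:main}) and its multi-branching version (Corollary~\ref{coro:multi}).

\section{Preliminaries}

\subsection{Notation}

SOLVE is the depth-first directional pruning algorithm that evaluates the children of every gate from left to right.

Given a tree, fix any class $\mathcal{A}$ of algorithms that contains all depth-first directional pruning algorithms, and put
\[
C(d)=\min_{A\in\mathcal{A}}\cost(A,d).
\]
Our results hold for every such class. The setting of \cite{Su17} is the class of all pruning algorithms, depth-first or not.

In a balanced AND-OR or OR-AND tree, complement the value of every AND gate, and complement the leaves if their parents are OR gates. Every gate then becomes a NAND gate. This translation preserves IDs, IIDs, costs and the types of algorithm defined above, and at most exchanges the two values of the root. \emph{All proofs are therefore written for NAND trees.}

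Let $T_h$ be the uniform binary NAND tree of height $h$, so that $T_0$ is a single leaf. We write $\pi(d)$ for the probability that the root has value \emph{one}. A \emph{$p$-bit} is a random bit that equals 1 with probability $p$, and $\mu_p$ is the IID whose leaves are $p$-bits.

For an ID $d$, let $U(d)$ be the cost of the following depth-first directional pruning algorithm. At each gate, evaluate the children in increasing order of their probability of being 1, breaking ties from the left, and stop at the first 0. Then $C(d)\le U(d)$, and for an IID this algorithm is SOLVE. Suppose that an ID $d$ on $T_{h+1}$ restricts to $d'$ and $d''$ on the two subtrees under the root, named so that $a=\pi(d')\le b=\pi(d'')$. By independence,
\begin{equation}\label{eq:U}
\pi(d)=1-ab,\qquad U(d)=U(d')+a\,U(d'').
\end{equation}
Hence on $T_h$ we have $\pi(\mu_p)=P_h(p)$ and $U(\mu_p)=c_h(p)$, where $P_h$ is the $h$-th iterate of $p\mapsto 1-p^2$ and $c_h(p)=\prod_{i=0}^{h-1}(1+P_i(p))$. Splitting off the first factor gives
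\begin{equation}\label{eq:c}
c_0(p)=1,\qquad c_{h+1}(p)=(1+p)\,c_h(1-p^2).
\end{equation}
Like $1-p^2$, the function $P_h$ maps $(0,1)$ onto itself and has nonzero derivative there.

\subsection{Previous results}

The proof in \cite{Su17} depends on the next two theorems. We quote them only for comparison, and both follow from Section 4.

\begin{theo}[Tarsi \cite{Ta83}]
On a balanced NAND tree, SOLVE has the least cost of all algorithms against $\mu_p$, for $0<p<1$.
\end{theo}

\begin{theo}[Suzuki and Niida \cite{SN15}]
On a uniform binary AND-OR tree, let $\mathcal{A}$ consist of the depth-first pruning algorithms. Then every maximizer of $C$ among all IDs is an IID. So is every maximizer among the IDs with a given root probability in $(0,1)$.
\end{theo}

\section{Specific examples}

At height 1, the hardest ID is concentrated on a single assignment. We settle this case first.

\begin{prop}\label{prop:one}
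On a single NAND gate with $k\ge2$ leaves, $\mu_1$ is the unique maximizer of $C$ among all IDs, and $\cost(\SOLVE,\mu_1)=C(\mu_1)$.
\end{prop}

\begin{proof}
When all leaves are 1, every algorithm makes exactly $k$ probes. Under any other ID $d$, some leaf is 0 with positive probability, so $C(d)\le U(d)<k$.
\end{proof}

On $T_2$, by contrast, $c_2(p)=(1+p)(2-p^2)$ is largest at $p=(\sqrt7-1)/3$. Thus the worst $p$ for a tree need not be the worst for its subtrees. For this reason, both inductions below are carried out for an arbitrary $p\in(0,1)$, which is chosen only at the end.

\section{Main theorem}

The following is \cite[Theorem 6]{Su17}, with uniqueness added.

\begin{theo}[Main Theorem]\label{theo:main}
Let $T$ be a uniform binary AND-OR or OR-AND tree of height $h\ge1$.

(1) Let $0<r<1$. Among the IDs under which the root has value 0 with probability $r$, the function $C$ has exactly one maximizer $d_0$. It is an IID, and $\cost(\SOLVE,d_0)=C(d_0)$.

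(2) Among all IDs, $C$ has exactly one maximizer $d_1$. It is an IID, and $\cost(\SOLVE,d_1)=C(d_1)$.
\end{theo}

\begin{proof}
We first prove two claims for all $h\ge0$ and all $p\in(0,1)$, each by induction on $h$.

\medskip
\noindent\textbf{Claim 1}~ Every algorithm $A$ on $T_h$ satisfies $\cost(A,\mu_p)\ge c_h(p)$.

\smallskip
Proof of Claim 1:~ On $T_0$, one probe is necessary. Let $A$ be an algorithm on $T_{h+1}$. Regard the bottom gates $g$ of $T_{h+1}$ as the leaves of $T_h$. We turn $A$ into a randomized procedure $B$ that evaluates $T_h$ on an input $(z_g)$.

For each $g$, draw a $p$-bit $\xi_g$ and an index $J_g$ with
\[
\Pr[J_g=1]=\frac{1}{1+p},\qquad \Pr[J_g=2]=\frac{p}{1+p},
\]
all independently. Define a pair of answers
\[
Y_g=\begin{cases}
(1,1)&\text{if } z_g=0,\\
(0,\xi_g)&\text{if } z_g=1 \text{ and } J_g=1,\\
(1,0)&\text{if } z_g=1 \text{ and } J_g=2.
\end{cases}
\]
The procedure $B$ runs $A$ and returns its output. It answers the $j$-th probe below $g$ with the $j$-th entry of $Y_g$, whichever leaf is asked for. It reads $z_g$ only when $A$ makes its $J_g$-th probe below $g$. This is early enough, because for $J_g=2$ the first answer is 1 regardless of $z_g$.

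The NAND of $Y_g$ is $z_g$. So, by giving the unused entries to the unprobed leaves, we obtain an assignment that agrees with all the answers and gives each $g$ the value $z_g$. Hence $B$ is always correct. For each fixed outcome of the draws, it is an algorithm on $T_h$.

Now let $(z_g)$ have distribution $\mu_{1-p^2}$, independently of the draws. By the induction hypothesis, $B$ reads at least $c_h(1-p^2)$ bits on average. The three cases in the definition of $Y_g$ have probabilities $p^2$, $1-p$ and $p(1-p)$, so the entries of all the pairs are independent $p$-bits. Each probe receives a fresh entry, and therefore $A$ makes $\cost(A,\mu_p)$ probes on average.

To compare the two counts, fix $g$ and condition on the pairs of all other bottom gates. This determines two numbers $u,v\in\{0,1\}$: put $u=1$ if $A$ probes below $g$ at all, and $v=1$ if it probes there a second time when the first answer is 1. The expected number of probes of $A$ below $g$ is at least $u+pv$. Since $J_g=2$ forces the first answer to be 1, the probability that $B$ reads $z_g$ is
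\[
\Pr[J_g=1]\,u+\Pr[J_g=2]\,v=\frac{u+pv}{1+p}.
\]
Averaging over the other pairs and summing over $g$, we obtain
\[
\cost(A,\mu_p)\ge(1+p)\,c_h(1-p^2)=c_{h+1}(p).
\]
\hfill Q.E.D.(Claim 1)

\medskip
\noindent\textbf{Claim 2}~ There is an affine function $L$, depending on $h$ and $p$ and positive on $[0,1]$, such that every ID $d$ on $T_h$ satisfies $U(d)\le L(\pi(d))$. Equality holds for $d=\mu_p$ and, if $h\ge1$, for no other $d$.

\smallskip
Proof of Claim 2:~ For $h=0$, take $L=1$. Suppose that $L(x)=\alpha x+\beta(1-x)$, with $\alpha,\beta>0$, works for $T_h$, and put $s=P_h(p)>0$. Let $d$ be an ID on $T_{h+1}$, with $d',d''$ and $a\le b$ as in \eqref{eq:U}. We have
\[
s^2+ab-2sa=(s-a)^2+a(b-a)\ge0,
\]
with equality exactly when $a=b=s$. Therefore
\begin{align*}
U(d)\le L(a)+aL(b)&=\alpha(a+ab)+\beta(1-ab)\\
&\le\alpha\Bigl(\frac{s^2+ab}{2s}+ab\Bigr)+\beta(1-ab).
\end{align*}
The last expression is an affine function of $\pi(d)=1-ab$, positive on $[0,1]$, and we take it as the new $L$. Equality holds throughout if and only if $a=b=s$ and both $d'$ and $d''$ give equality on $T_h$. This means $d=\mu_p$: directly if $h=0$, and by the induction hypothesis otherwise.
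\hfill Q.E.D.(Claim 2)

\medskip
Now let $h\ge1$ and $0<p<1$, and take $L$ from Claim 2. The claims give
\begin{equation}\label{eq:both}
\begin{aligned}
C(\mu_p)&=\cost(\SOLVE,\mu_p)=L(\pi(\mu_p)),\\
C(d)&<L(\pi(d))\quad\text{for every ID } d\ne\mu_p.
\end{aligned}
\end{equation}

(1) The constraint fixes $\pi(d)$ at a value in $(0,1)$. Choose $p$ so that $P_h(p)$ is this value. Then $\mu_p$ satisfies the constraint, and $L(\pi(d))=L(\pi(\mu_p))$ for every competing $d$. The assertion follows from \eqref{eq:both}.

(2) By Proposition~\ref{prop:one}, we may assume $h\ge2$. Differentiating \eqref{eq:c} at 0 gives $c_n'(0)=c_{n-1}(1)=c_n(0)>0$ for all $n\ge1$. Differentiating at 1 then gives
\[
c_h'(1)=c_{h-1}(0)-4c_{h-1}'(0)=-3c_{h-1}(0)<0.
\]
So we can choose $p\in(0,1)$ with $c_h'(p)=0$. By Claim 2, the function $t\mapsto L(P_h(t))-c_h(t)$ is nonnegative on $[0,1]$ and vanishes at $p$. Hence its derivative at $p$, which is the slope of $L$ times $P_h'(p)$, is zero. Since $P_h'(p)\ne0$, the function $L$ is constant, and the assertion again follows from \eqref{eq:both}.
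\end{proof}

The same proof works for wider gates. It yields \cite[Corollary 7]{Su17} without the hypothesis, made there and in \cite{PPNTY17} to conclude that the unconstrained maximizer is an IID, that its root probability is neither 0 nor 1.

\begin{coro}\label{coro:multi}
Both assertions of Theorem~\ref{theo:main} hold for every balanced AND-OR or OR-AND tree $T$ of height $h\ge1$ in which each gate has at least two children.
\end{coro}

\begin{proof}
On $T$, write $P_T(p)=\pi(\mu_p)$ and $c_T(p)=U(\mu_p)$. Let $T^-$ be $T$ with its leaves deleted, let $k$ be the number of children of a bottom gate, and put $\sigma(p)=1+p+\dots+p^{k-1}$. The bottom gates are independent $(1-p^k)$-bits, and SOLVE spends $\sigma(p)$ probes on average at each one that it visits. Thus
\begin{equation}\label{eq:ck}
P_T(p)=P_{T^-}(1-p^k),\qquad c_T(p)=\sigma(p)\,c_{T^-}(1-p^k).
\end{equation}
As before, $P_T$ maps $(0,1)$ onto itself with nonzero derivative. Three calculations change.

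\smallskip
\emph{Claim 1.} Take $\Pr[J_g=j]=p^{j-1}/\sigma(p)$ for $1\le j\le k$. If $z_g=0$, let $Y_g$ consist of $k$ ones. Otherwise let it consist of $J_g-1$ ones, a zero, and $k-J_g$ independent $p$-bits. Define $B$ as before. When $z_g$ is a $(1-p^k)$-bit, the first zero of $Y_g$ is in position $j$ with probability
\[
(1-p^k)\,p^{j-1}/\sigma(p)=p^{j-1}(1-p),
\]
so the entries are again independent $p$-bits. With the answers at the other gates fixed, let $u_j\in\{0,1\}$ indicate that $A$ makes a $j$-th probe below $g$ when the first $j-1$ answers there are 1. Then $A$ makes at least $\sum_j p^{j-1}u_j$ probes below $g$ on average, while $B$ reads $z_g$ with probability $\sum_j p^{j-1}u_j/\sigma(p)$. By \eqref{eq:ck}, this completes the induction step.

\smallskip
\emph{Claim 2.} Let the $m$ children of the root be 1 with probabilities $a_1\le\dots\le a_m$ under $d$, and with probability $s$ under $\mu_p$. Put $w_0=1$, $w_j=a_1\cdots a_j$ and $y=w_m=1-\pi(d)$. The induction hypothesis gives
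\[
U(d)\le\sum_{j=1}^m w_{j-1}L(a_j)=\alpha\sum_{j=1}^m w_j+\beta(1-y).
\]
By the ordering of the $a_j$ and the weighted inequality of arithmetic and geometric means,
\[
w_j\le y^{j/m}\le s^j\Bigl(1-\frac jm+\frac jm\cdot\frac{y}{s^m}\Bigr).
\]
Substituting these bounds gives the new positive affine function. They are all equalities if $a_1=\dots=a_m=s$. Conversely, since $m\ge2$, equality for $j=1$ forces $y=s^m$ and $a_1=s$, and hence $a_1=\dots=a_m=s$. All the weights $w_{j-1}$ are then positive, so the equality case follows by induction as before.

\smallskip
\emph{The choice of $p$ in (2).} By \eqref{eq:ck} and $k\ge2$, we have $c_T'(0)=c_T(0)>0$ for every balanced tree of height at least 1. For $h\ge2$ this applies to $T^-$ too, and so
\[
c_T'(1)=\Bigl(\frac{k(k-1)}2-k^2\Bigr)c_{T^-}(0)<0 .
\]
Thus $c_T'$ has a zero in $(0,1)$. The rest of the proof of Theorem~\ref{theo:main} applies unchanged.
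\end{proof}

\end{document}
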